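# Saturating Boosts for Quality-Aware Auto-Bidding: Order-Optimal Truthful Auctions for Ad Slates

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertising platform must weigh advertiser value against publisher quality while auto-bidders choose the bids. We study this problem on pages that show a slate of ads, with arbitrary restrictions on the slate and an arbitrary quality function. Each advertiser is either shown or not, and the platform knows neither values nor budgets. We ask what fraction of a benchmark's commercial liquid welfare a truthful per-page auction can guarantee when the benchmark's quality is counted in full.

For every page format, with ad-level qualities of either sign, the answer is $\Theta((1+\ln d)/d)$. Here $d$ is the largest number of advertisers who enter together across an edge of the format's polyhedron. The guarantee is attained by a randomized auction whose multiplicative boost vanishes as an advertiser becomes certain to win. It holds whenever advertisers meet their budget and return-on-spend constraints in expectation and underbid only after exhausting their budgets. Deterministic truthful auctions have a positive guarantee exactly when $d=1$. For the same bidders and nonnegative quality, we also determine the best ordinary welfare ratio over all formats: $\Theta(\log k/k)$ for slates of at most $k$ advertisers, and $\Theta(\sqrt{\log n/n})$ for $n$ advertisers.

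## 1 Introduction

Auto-bidders maximize value subject to constraints on spending, and they may bid far above value. Auctions remain approximately efficient because of payments. An advertiser who displaces a better ad must pay for it, and her constraints limit how much she can pay. This reasoning gives half of the optimal welfare in second-price and position auctions [2, 3].

Yan et al. [1] add the publisher as a third stakeholder. Their objective is liquid welfare plus a quality term that no advertiser internalizes. They certify additive boosts for one slot, using the advertisers' values and a benchmark allocation, and they leave multiple slots and strategic bidding open.

Pages with several ads raise a new obstacle, because advertisers can enter in groups. Two short ads may replace one tall ad, a brand and a retailer may share a placement, or the publisher may like certain ads only in combination. When a group wins comfortably, none of its members is pivotal and nobody pays. Known remedies threaten to drop individual winners. That threat is unavailable when a placement is shared, and it is expensive when dropping an ad harms the page.

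We determine, up to an absolute constant, what truthful auctions can achieve on every page format without position effects. The guarantees hold for *admissible* bids, the feasible and undominated bids of [3]. Our contributions are:

- **A tight guarantee for every format.** We define the exchange number $d$ of a format. The best $\gamma$ for which a truthful per-page auction ensures $\mathrm{Wel}(x)\ge\gamma\,\mathrm{Wel}_c(O)+\mathrm{Wel}_q(O)$ is $\Theta((1+\ln d)/d)$. The bound does not otherwise depend on the page size or the number of advertisers. The impossibility half uses ad-level qualities of either sign, and it holds even for exact equilibria.
- **The saturating boost.** One auction attains this bound without knowing values or budgets and without any power to drop individual winners. Its analysis turns short edges of a polyhedron into a lower bound on revenue. Randomization is necessary whenever $d\ge2$.
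- **The optimal ordinary welfare ratio.** With nonnegative quality, the best ratio over all formats is $\Theta(\log k/k)$ for slates of size at most $k$, and $\Theta(\sqrt{\log n/n})$ for $n$ advertisers. These impossibility bounds need no quality term.

### 1.1 Related work

**Boosts and auto-bidding.** The factor $1/2$ holds for second-price auctions [2], position auctions [3], and sponsored shopping [5]. With many bidders it cannot be improved, even for one slot [6]. Boosts and reserves do better when the platform has information about values [1, 3, 4]. In all these settings, one ad displaces one other ad. We know of no earlier auto-bidding guarantee for truthful auctions over arbitrary slates. Like these papers, we cover lost value by revenue. Hartline, Hoy, and Taggart [17] develop that principle in general and identify complementarities as an obstacle to it.

**Quality and user costs.** Deng et al. [7] show that user costs can drive the ordinary welfare ratio of VCG to zero. They recover constant ratios for one slot with cost multipliers computed from values. Our benchmark discounts one part of the objective and keeps the other whole, as in [8].

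**Complementarities and public goods.** VCG can collect nothing from complementary winners [9]. Truthful remedies include random fees [10], core-competitive auctions [11, 12], and cost sharing [13]. They rely on being able to exclude a participant. Without exclusion, payments are limited by how often a participant is pivotal [14, 15], and our impossibility proofs use this classical idea. Shared ads are studied from a learning perspective in [16].

**Concave allocation rules and polyhedra.** Bid-weighted concave objectives go back to Kelly [18], and entropy appears in the truthful auctions of Huang and Kannan [19]. The exchange number is a statistic of the demand type of Baldwin and Klemperer [20], applied to the publisher's preferences.

Section 2 gives the model, Section 3 states the results, and Section 4 constructs the auction. The longer proofs are in the appendices.

## 2 Three-Stakeholder Model for Slates

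There are $n$ advertisers and finitely many pages. Page $j$ has traffic volume $\omega_j>0$. Advertiser $i$ has a budget $B_i\in(0,\infty]$ and a value $v_{i,j}\ge0$ for being shown on page $j$. For a vector $w$ and a set $S$, write $w(S)=\sum_{i\in S}w_i$.

### 2.1 Slates, quality, and welfare

A *format* is a family $\mathcal F\subseteq2^{[n]}$ of at least two permitted *slates*, together with a function $Q^0:\mathcal F\to\mathbb R$. The family need not be closed under subsets. A page of this format has quality

$$Q(S)=\xi\,Q^0(S)+q(S)\qquad\text{for some }\xi>0,\ q\in\mathbb R^n .$$

The vector $q$ rates individual ads, and $Q^0$ describes their interaction. The allocation model of [1] has singleton slates, $Q^0=0$, and $q\ge0$.

An outcome assigns a lottery $\mu_j$ over slates to each page. Let $x_{i,j}$ be the probability that $i$ is shown, let $Q_j(\mu_j)$ be the expected quality, and put $V_i(x)=\sum_j\omega_jv_{i,j}x_{i,j}$. Following [1], welfare is $\mathrm{Wel}=\mathrm{Wel}_c+\mathrm{Wel}_q$, where

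$$\mathrm{Wel}_c(x)=\sum_i\min\{B_i,V_i(x)\},\qquad \mathrm{Wel}_q(x)=\sum_j\omega_jQ_j(\mu_j).$$

### 2.2 Auctions and advertiser behavior

The auction runs separately on each page and sees only $\mathcal F$, $Q$, and that page's bids $b\ge0$. We call it *truthful* if it is truthful in expectation for quasilinear bidders, is individually rational, and never pays a bidder. By Myerson's characterization [22], this means that $x_i(b)$ is nondecreasing in $b_i$ and the expected payment is

$$p_i(b)=\int_0^{b_i}\big(x_i(b)-x_i(t,b_{-i})\big)\,dt. \tag{1}$$

Write $\mathrm{Rev}(b)=\sum_ip_i(b)$ for the revenue on a page and $P_i=\sum_j\omega_jp_{i,j}$ for an advertiser's total payment.

Advertiser $i$ maximizes $V_i$ subject to $P_i\le\min\{B_i,V_i\}$. Bids are *admissible* if these constraints hold and every advertiser with $P_i<B_i$ bids at least her value on every page. This is the condition of [3], without the requirement of uniform bidding. An *equilibrium* is an admissible profile in which no advertiser can obtain more value by a feasible deviation.

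**Definition 1 (Quality-preserving guarantee).** An auction has guarantee $\gamma\in[0,1]$ on a class of markets if every admissible outcome $x$ and every allocation $O$ satisfy

$$\mathrm{Wel}(x)\ \ge\ \gamma\,\mathrm{Wel}_c(O)+\mathrm{Wel}_q(O). \tag{2}$$

Inequality (2) does not depend on where the publisher places the zero of its quality scale. For nonnegative quality, it implies $\mathrm{Wel}(x)\ge\gamma\,\mathrm{Wel}(O)$.

## 3 Welfare Guarantees under Complementarity

Fixed boosts fail as soon as two advertisers enter together.

**Example 1 (Nobody is pivotal).** The slates are $\{1,2\}$ and $\{3\}$, the values are $(\varepsilon,\varepsilon,1)$, and quality is zero. Fix any additive boosts, show the slate with the highest total score, and charge threshold prices. Let advertisers 1 and 2 each bid so high that either bid wins alone, and let advertiser 3 bid her value. The winners pay nothing, and advertiser 3 cannot afford to displace them. This is an equilibrium with welfare $2\varepsilon$, while the optimum is $1$.

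The following parameter measures how large such groups can be.

**Definition 2 (Exchange number).** Distinct slates $S,S'$ are *neighbors* if, for some $w\in\mathbb R^n$, they are the only maximizers of $w(T)+Q^0(T)$ over $T\in\mathcal F$. The *exchange number* $d$ is the maximum of $|S\setminus S'|$ over ordered pairs of neighbors.

Replacing $Q^0$ by the quality of any page of the format gives the same neighbors. When $Q^0=0$, neighbors are the adjacent vertices of $\mathrm{conv}\{\mathbf 1_S:S\in\mathcal F\}$.

**Example 2 (Common formats).** Slates of size at most $k$ give $d\le k$ for every $Q^0$. The following formats have $Q^0=0$.

- If all slates have the same size, then $d=1$ exactly when they are the bases of a matroid [21]. This covers one slot, and any number of slots filled under category quotas.
- One slot offered to shared ads, each with its own $r$ sponsors, has $d=r$.
- A space holding either one banner or up to $k$ text ads has $d=k$.

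A page made of independent sections, with disjoint advertisers and with quality added across sections, has the largest exchange number among its sections.

**Theorem 1 (Optimal quality-preserving guarantee).** *Fix a format with exchange number $d$. Let $\gamma^*$ be the supremum of the guarantees of truthful auctions on markets whose pages have this format. Then*

$$\frac{1+\ln d}{150\,d}\ \le\ \gamma^*\ \le\ \frac{24\,(1+\ln d)}{d}.$$

*The guarantee on the left also holds for markets that mix formats of exchange number at most $d$. The bound on the right holds even if (2) is required only at equilibria of markets without budgets.*

**Theorem 2 (Deterministic auctions).** *If $d=1$, showing a slate that maximizes $b(S)+2Q(S)$ and charging threshold prices has guarantee $1/2$. If $d\ge2$, no deterministic truthful auction has a positive guarantee on the format, even at equilibria of markets without budgets.*

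Section 4 proves the positive statements, and Appendix B proves the negative ones. In general, the negative statements use ad-level qualities of both signs. If all slates have the same size, nonnegative qualities suffice.

Counting quality in full is a strong requirement. In the worst case over formats, however, relaxing it to an ordinary ratio gains only a constant factor.

**Theorem 3 (Optimal ordinary ratio).** *Assume nonnegative quality and $k,n\ge2$. Consider the supremum of those $\rho$ for which some truthful auction ensures $\mathrm{Wel}(x)\ge\rho\,\mathrm{Wel}(O)$ for all admissible outcomes $x$ and all $O$.*

1. *Over all formats with slates of size at most $k$, it is $\Theta(\log k/k)$.*
2. *Over all formats on $n$ advertisers, it is $\Theta(\sqrt{\log n/n})$.*

*Both impossibility bounds hold with one page, zero quality, and no budgets.*

The proof is in Appendix C.

**Remark 1 (Relation to certified boosts).** The certificates of [1, 3] can approach full efficiency because they use values and a benchmark allocation. Our auctions use neither, so the constants are not comparable.

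## 4 Saturating Boost Design

### 4.1 The design problem

It suffices to establish one inequality on each page.

**Lemma 1 (Certificate).** *Let $\gamma\le1/2$. Suppose that on every page, for all bids $b$, all $0\le v\le b$, and all slates $T$, the auction's lottery $\mu$ and its marginals $x$ satisfy*

$$\gamma\,v(T)+Q(T)\ \le\ \tfrac12\,v\cdot x+\tfrac12\,\mathrm{Rev}(b)+Q(\mu). \tag{3}$$

*Then the auction has guarantee $\gamma$.*

*Proof.* Let $U=\{i:V_i(x)<B_i\}$. These advertisers have $P_i<B_i$, so they bid at least their values. Apply (3) to the slates of $O$, with the values outside $U$ set to zero, and sum over pages with weights $\omega_j$:

$$\gamma\sum_{i\in U}V_i(O)+\mathrm{Wel}_q(O)\le\tfrac12\sum_{i\in U}V_i(x)+\tfrac12\sum_iP_i+\mathrm{Wel}_q(x).$$

Add $\gamma\sum_{i\notin U}B_i\le\frac12\sum_{i\notin U}B_i$ and use $\sum_iP_i\le\mathrm{Wel}_c(x)$. ∎

The exchange number enters through a decomposition into moves between neighbors.

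**Lemma 2 (Exchange).** *For slates $S,T$ there are weights $\lambda(S')\ge0$ on the neighbors $S'$ of $S$ such that, for every advertiser $i$,*

$$\sum_{S':\,i\in S\setminus S'}\lambda(S')=\mathbf 1\{i\in S\setminus T\},\qquad \sum_{S':\,i\in S'\setminus S}\lambda(S')=\mathbf 1\{i\in T\setminus S\}, \tag{4}$$

*and $Q(T)-Q(S)\le\sum_{S'}\lambda(S')\,(Q(S')-Q(S))$. If $S$ and $T$ both maximize a score $w(\cdot)+KQ(\cdot)$ with $K>0$, then so does every $S'$ with $\lambda(S')>0$.*

*Proof.* Consider the polyhedron

$$\mathrm{conv}\{(\mathbf 1_R,Q(R)):R\in\mathcal F\}+\mathrm{cone}\{(\mathbf 0,-1)\}.$$

Each point $(\mathbf 1_R,Q(R))$ is a vertex, and every unbounded edge has direction $(\mathbf 0,-1)$. A bounded edge is exposed by a linear function with positive last coefficient, so its endpoints are neighbors. The edge directions at a vertex generate its tangent cone. This gives

$$\mathbf 1_T-\mathbf 1_S=\sum_{S'}\lambda(S')(\mathbf 1_{S'}-\mathbf 1_S)$$

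together with the inequality for $Q$. Every summand is nonpositive on $S$ and nonnegative off $S$, which gives (4).

For the last claim, the score difference between $T$ and $S$ is zero. It is also at most the $\lambda$-weighted sum of the score differences between $S'$ and $S$, and each of these is nonpositive. ∎

**Proof of Theorem 2 for $d=1$.** Let $S$ be the chosen slate. For a neighbor $S'$, put

$$\Delta(S')=b(S'\setminus S)+2\,(Q(S')-Q(S)).$$

If $S\subseteq S'$, optimality gives $\Delta(S')\le0$. Otherwise $S\setminus S'=\{i\}$ for some $i$. Whenever $i$ bids below $\Delta(S')$, the slate $S'$ beats every slate containing her. Hence $p_i\ge\Delta(S')$. Summing with the weights of Lemma 2 gives

$$b(T\setminus S)+2\,(Q(T)-Q(S))\le\mathrm{Rev}(b).$$

Since $v(T)\le v(S)+b(T\setminus S)$, inequality (3) holds with $\gamma=1/2$. ∎

### 4.2 The saturating boost

Yan et al. observe that a winner's margin is paid for out of revenue, and their minimal-flip rule keeps revenue by stopping at a tie. We let the boost fade as an advertiser's probability of being shown approaches one. A contested group then stays tied with its alternatives, however high its bids are.

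Fix an upper bound $d\ge1$ on the exchange number, and set

$$L=1+\ln d,\qquad K=144\,d,$$

$$\ell(y)=\min\{L,\ 1+\ln(1/y)\},\qquad g(y)=(1-y)^2\,\ell(y),\qquad f(y)=\int_0^yg(t)\,dt,$$

with $\ell(0)=L$. The function $f$ is continuously differentiable, strictly increasing, and strictly concave on $[0,1]$.

**Definition 3 (Saturating-boost auction).** Choose a lottery $\mu$ over $\mathcal F$ that maximizes

$$\sum_ib_i\,f(x_i(\mu))+K\,Q(\mu), \tag{5}$$

using any fixed selection rule, and charge the payments (1).

**Proposition 1 (Boosted scores).** *The auction is truthful. With $w_i=g(x_i)\,b_i$, every slate in the support of $\mu$ maximizes the score $w(S)+KQ(S)$. In particular, for every slate $T$,*

$$w(T)+KQ(T)\ \le\ w\cdot x+KQ(\mu). \tag{6}$$

*Proof.* Adding the optimality inequalities at two bids $b_i,b_i'$ gives $(b_i-b_i')(f(x_i)-f(x_i'))\ge0$. So $x_i$ is nondecreasing in $b_i$. The partial derivative of (5) with respect to $\mu(S)$ is the score of $S$, and the remaining claims are the optimality conditions on a simplex. ∎

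Thus $g(x_i)$ acts as a multiplicative boost. The main step is to show that payments cover the boosted bids up to a factor $O(d)$.

**Proposition 2 (Short edges force revenue).** *For all bids, $\mathrm{Rev}(b)\ge w\cdot x/(72\,d)$.*

The proof is in Appendix A. Only advertisers with $0<x_i<1$ contribute to $w\cdot x$. For each of them, we find a change of lottery that lowers her probability and uses only slates of maximum score. Because edges are short, these changes disturb the other advertisers little in total. The auction therefore responds to lower bids, and by (1) that response is revenue.

**Proof of the guarantee in Theorem 1.** Let $\gamma=L/(150d)$, which is at most $1/150$. We first check that

$$g(y)/K+y/2\ \ge\ \gamma\qquad(0\le y\le1). \tag{7}$$

This is clear for $y\ge2\gamma$. For $y<2\gamma$ we have $(1-y)^2\ge(74/75)^2$. Using $\ln z\le z/e$, we also have

$$1+\ln(1/y)\ \ge\ L-\ln(L/75)\ \ge\ 0.995\,L.$$

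Hence $g(y)\ge0.96L=\gamma K$, which proves (7).

Dividing (6) by $K$ and applying Proposition 2 gives

$$w(T)/K+Q(T)\ \le\ \tfrac12\mathrm{Rev}(b)+Q(\mu). \tag{8}$$

For $0\le v\le b$, inequality (7) gives $w_i/K\ge v_i(\gamma-x_i/2)$. So (3) holds, and Lemma 1 completes the proof. ∎

### 4.3 Publisher compensation and existence

Take $T$ in (8) to be a slate of highest quality. Then $\max_TQ(T)-Q(\mu)\le\frac12\mathrm{Rev}(b)$. At every bid profile, half of the expected revenue is enough to compensate the publisher for all the quality given up.

Admissible bids always exist under this auction. When $b_i>0$, strict concavity makes the optimal $x_i$ unique and hence continuous in $b$. The payments (1) are therefore continuous for all $b\ge0$. Let advertiser $i$ bid $\alpha_iv_{i,j}$, and apply Brouwer's theorem on $[0,1]^n$ to the map

$$\alpha_i\mapsto\min\{1,[\alpha_i+B_i-P_i]^+\}.$$

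At a fixed point, $P_i\le B_i$, with equality if $\alpha_i<1$. Also $P_i\le\alpha_iV_i\le V_i$, so the bids are admissible.

## 5 Conclusion

For truthful per-page auctions in which each advertiser is shown or not, the exchange number determines the best quality-preserving guarantee up to an absolute constant. The saturating boost attains it. We have not optimized the constants, and we assume that the concave program (5) is solved exactly. Position effects, non-truthful auctions, and payments coupled across pages remain open.

## A Proof of Proposition 2

Fix the bids, the lottery $\mu$, its marginals $x$, and $w_i=b_ig(x_i)$. Put $\sigma_i=x_i(1-x_i)$ and $\theta=1/(12d)$.

**Estimates for the boost.** The function $\ell$ is nonincreasing, and $y\ell(y)$ is nondecreasing. The function $g$ is Lipschitz, and wherever it is differentiable,

$$|g'(y)|\le2(1-y)\ell(y)+\frac{(1-y)^2}{y}\le\frac{1-y}{y}\Big(1+y+2y\ln\frac1y\Big)\le\frac94\cdot\frac{1-y}{y}.$$

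The last step holds because the bracket has maximum $1+2e^{-1/2}$.

Suppose $0<z<1$ and $|y-z|\le z(1-z)/8$. Then $y\ge\frac78z$, $\,1-y\le\frac98(1-z)$, and $\ell(y)\le\frac87\ell(z)$. Hence

$$|g'(y)|\le3\,\frac{1-z}{z},\qquad g(y)\le\tfrac32\,g(z). \tag{9}$$

**A move for each advertiser.** Draw slates $X,Y$ independently from $\mu$, and let $\lambda$ be the weights of Lemma 2 for $(S,T)=(X,Y)$. Define a lottery $\nu^i$ as follows. If $i\in X\setminus Y$, replace $X$ by a neighbor $S'$ that omits $i$, chosen with probability $\lambda(S')$. These probabilities sum to one by (4). Otherwise keep $X$.

By Proposition 1 and Lemma 2, $\nu^i$ uses only slates of maximum score. Its change in marginals, $D^i=x(\nu^i)-x$, has coordinates

$$D^i_l=\mathbb E\sum_{S':\,i\in X\setminus S'}\lambda(S')\big(\mathbf 1\{l\in S'\setminus X\}-\mathbf 1\{l\in X\setminus S'\}\big).$$

We claim that

$$D^i_i=-\sigma_i,\qquad|D^i_l|\le\min\{\sigma_i,\sigma_l\},\qquad\sum_i|D^i_l|\le2d\,\sigma_l. \tag{10}$$

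The first identity and the bound $|D^i_l|\le\sigma_i$ follow from $\Pr[i\in X\setminus Y]=\sigma_i$. By (4), each of the two indicators contributes an amount in $[0,\sigma_l]$, so $|D_l^i|\le\sigma_l$. Finally, when we sum over $i$, each neighbor $S'$ is counted $|X\setminus S'|\le d$ times. So each indicator contributes at most $d\sigma_l$ in total.

It follows that

$$\ell(x_i)\,|D^i_l|\ \le\ x_l\,\ell(x_l). \tag{11}$$

If $x_i\le x_l$, use $|D^i_l|\le x_i$ and the monotonicity of $y\ell(y)$. Otherwise use $|D^i_l|\le x_l$ and the monotonicity of $\ell$.

**One advertiser's payment.** Fix $i$ with $b_i>0$ and $0<x_i<1$, so that $w_i>0$. Let

$$s=\theta(1-x_i)\ell(x_i),\qquad\mu'=(1-s)\mu+s\nu^i .$$

Then $s\le\theta L\le1/12$. Passing from $\mu$ to $\mu'$ lowers $x_i$ by $u=s\sigma_i=\theta x_ig(x_i)$. It changes each $x_l$ by at most $\sigma_l/8$, so (9) applies.

Let $\Psi(\nu)=\sum_{l\ne i}b_lf(x_l(\nu))+KQ(\nu)$ be the objective without advertiser $i$. For every lottery $\nu$, concavity and (6) give

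$$\Psi(\nu)-\Psi(\mu)\le\sum_{l\ne i}w_l\,(x_l(\nu)-x_l)+K\,(Q(\nu)-Q(\mu))\le w_i\,(x_i-x_i(\nu)). \tag{12}$$

For $\nu=\mu'$ the second inequality is an equality, because $\mu'$ uses only slates of maximum score. By (9), the error in the first is at most

$$R_i=\tfrac32\,s^2\sum_{l:\,0<x_l<1}b_l\,(D^i_l)^2\,\frac{1-x_l}{x_l}.$$

Thus

$$\Psi(\mu')-\Psi(\mu)\ \ge\ w_iu-R_i. \tag{13}$$

Let $\mu_t$ be the auction's lottery when $i$ bids $t\le b_i$, and put $u_t=x_i-x_i(\mu_t)\ge0$. Suppose $t\le b_i/3$ and $u_t<u$. We use (12) and (13), then the optimality of $\mu_t$, and then (9):

$$
\begin{aligned}
w_i(u-u_t)-R_i&\le\Psi(\mu')-\Psi(\mu_t)\\
&\le t\,\big(f(x_i-u_t)-f(x_i-u)\big)\\
&\le\frac{b_i}{3}\cdot\frac32\,g(x_i)\,(u-u_t)=\frac{w_i}{2}\,(u-u_t).
\end{aligned}
$$

Hence $u_t\ge u-2R_i/w_i$. This bound is trivial when $u_t\ge u$, so it holds for all $t\le b_i/3$. By (1),

$$p_i=\int_0^{b_i}u_t\,dt\ \ge\ \frac13\Big(\theta\,w_ix_i-\frac{2R_i}{g(x_i)}\Big). \tag{14}$$

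**Summing the errors.** Since $s^2/g(x_i)=\theta^2\ell(x_i)$, inequality (11) gives

$$\frac{2R_i}{g(x_i)}\le3\theta^2\sum_lb_l\,(1-x_l)\,\ell(x_l)\,|D^i_l|.$$

By the last bound in (10), the sum over $i$ is at most

$$6d\theta^2\sum_lb_l\,x_l(1-x_l)^2\,\ell(x_l)=6d\theta^2\;w\cdot x.$$

Advertisers not covered by (14) have $w_ix_i=0$ and $p_i\ge0$. Therefore

$$\mathrm{Rev}(b)\ \ge\ \tfrac13(\theta-6d\theta^2)\;w\cdot x=\frac{w\cdot x}{72\,d}.\qquad∎$$

## B Proof of the impossibility statements in Theorems 1 and 2

The bound in Theorem 1 is trivial for $d=1$, so let $d\ge2$. Fix a truthful auction that satisfies (2), with some $\gamma>0$, at all equilibria of markets without budgets whose pages have the given format.

**Recognizing best responses.** Suppose an advertiser has $P_i=V_i$. She is best responding if all her values are zero. She is also best responding if she bids $\alpha$ times her values for some $\alpha>1$. Indeed, truthfulness implies that any feasible deviation satisfies

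$$(\alpha-1)V_i'\le\alpha V_i'-P_i'\le\alpha V_i-P_i=(\alpha-1)V_i .$$

**The page.** Choose neighbors $S,S'$ such that $G=S\setminus S'$ has $d$ members. Let $w$ be the vector of Definition 2, fix $i_0\in G$, and let $M\ge1$. For sufficiently large $\xi$, the quality

$$Q(T)=\xi\,\big(Q^0(T)+w(T)\big)-\mathbf 1\{i_0\in T\}$$

is maximized by $S'$, is smaller by $1$ on $S$, and is smaller by at least $M$ on every other slate. If all slates have the same size, adding a large constant to every ad-level quality preserves these differences and makes all qualities nonnegative. Every page below is a copy of this one.

At bids $b$, let $c(b)=Q(S')-Q(\mu)$ be the quality loss. Let $y(b)$ be the probability of $S$, and let $r(b)$ be the probability of a slate other than $S$ or $S'$. Then

$$c(b)\ge y(b)+Mr(b),\qquad y(b)\le x_i(b)\le y(b)+r(b)\le c(b)\quad(i\in G). \tag{15}$$

Call $b$ *regular* if no advertiser has $p_i(b)=b_ix_i(b)>0$. For fixed $b_{-i}$, this equality holds for at most one $b_i$. By (1), it forces $x_i(t,b_{-i})=0$ for all $t<b_i$.

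**Step 1: revenue must cover the quality loss.** For regular $b$, we claim that

$$\mathrm{Rev}(b)\ \ge\ c(b). \tag{16}$$

Take one page. Set $v_i=p_i/x_i$ if $x_i>0$, and $v_i=0$ otherwise. Every constraint is tight, and each advertiser has $v_i=0$ or $v_i<b_i$. So $b$ is an equilibrium with commercial welfare $\mathrm{Rev}(b)$. Applying (2) with $O=S'$ proves (16).

**Step 2: a page that absorbs slack.** Fix $i\in G$, and consider profiles in which she bids $t$ and everyone else bids zero.

She is shown with positive probability for some $t$. Otherwise the value $t/2$ would make each such profile an equilibrium, and (2) with $O=S$ would give $\gamma t/2\le1$ for all $t$.

Let $t_0$ be the infimum of the bids at which $x_i>0$. At every regular profile with $t>t_0$, (15) and (16) give $tx_i\ge p_i\ge c\ge x_i$. Hence $t_0\ge1$.

At the bid $t=\frac43t_0$, we have $x_i>0$, and (1) gives $p_i\ge t_0x_i=\frac34tx_i$. Give her value $t/2$ on this page. Her payment then exceeds the value she receives by at least half of that value.

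**Step 3: large total bids must be served.** For regular $b$ supported on $G$, we claim that

$$\gamma\,b(G)\ \le\ 2+3\sum_ib_ix_i(b). \tag{17}$$

Take a main page of volume one with bids $b$. If $p_i>b_ix_i/2$, set $v_i=p_i/x_i$, which lies in $(b_i/2,b_i)$. Otherwise set $v_i=b_i/2$.

In the second case, advertiser $i$ may have positive slack $v_ix_i-p_i\le b_ix_i/2$. If so, add her page from Step 2, with the volume at which her overpayment there equals this slack. She receives value at most $b_ix_i$ on that page, and she bids twice her value on both pages.

All constraints are now tight, and the profile is an equilibrium. Its commercial welfare is at most $\frac32\sum_ib_ix_i$. Let $O$ show $S$ on the main page and $S'$ elsewhere. Then $\mathrm{Wel}_c(O)\ge b(G)/2$ and $\mathrm{Wel}_q(O)\ge\mathrm{Wel}_q(x)-1$. So (2) gives (17).

**Step 4: few bidders are pivotal.** Fix $\beta>0$. For $i\in G$, draw $\beta_i$ independently and uniformly from a set of more than $d2^d$ points in $[\beta/2,\beta]$. For $U\subseteq G$, let $b^U$ equal $\beta_i$ on $U$ and zero elsewhere. By a union bound over the pairs $(U,i)$, some draw makes every $b^U$ regular. Fix such a draw.

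By (15) and (16), $r(b^U)\le\eta:=d\beta/M$. Formula (1) gives $p_i(b^U)\le\beta\,(x_i(b^U)-x_i(b^{U\setminus\{i\}}))$. Consequently,

$$y(b^U)\ \le\ \mathrm{Rev}(b^U)\ \le\ \beta\sum_{i\in U}\big(y(b^U)-y(b^{U\setminus\{i\}})+\eta\big).$$

Let $y_s$ be the average of $y(b^U)$ over sets of size $s$. Averaging gives, for $1\le s\le d$,

$$y_{s-1}\le\Big(1-\frac1{s\beta}\Big)y_s+\eta\le e^{-1/(d\beta)}\,y_s+\eta .$$

**Conclusion for Theorem 1.** Take $\beta=1/(2\ln d)$ and $h=\lfloor d/2\rfloor\ge d/3$. Iterating from $y_d\le1$ gives $y_h\le1/d+d\eta$. Apply (17) to a set $U$ of size $h$ with $y(b^U)\le y_h$:

$$\frac{\gamma h\beta}{2}\ \le\ 2+3h\beta\Big(\frac1d+(d+1)\eta\Big).$$

This holds for every $M$. Letting $M\to\infty$ gives $\gamma\le(24\ln d+6)/d$. ∎

**Conclusion for Theorem 2.** Suppose the auction is deterministic. Take $\beta>4/\gamma$ and $M>d\beta$. Then $\eta<1$, so each $b^U$ results in $S$ or $S'$.

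Let $i,l$ be distinct members of $G$. By (17), both $b^{\{i\}}$ and $b^{\{l\}}$ result in $S$. By monotonicity, so does $b^{\{i,l\}}$. At that profile each of the two would also be shown with a zero bid, so the revenue is zero. The quality loss is one, which contradicts (16). ∎

## C Proof of Theorem 3

**Guarantees.** Slates of size at most $k$ have $d\le k$, so Theorem 1 gives the first guarantee.

For the second, set $k=\lceil\sqrt{n\ln n}\,\rceil$. On each page, repeatedly select a slate containing at least $k$ advertisers not yet covered. This selects at most $n/k$ slates. Let $C$ be their union. Every slate has fewer than $k$ members outside $C$. Run each of the following rules with probability $1/2$.

1. Ignore the bids of $C$, and run the saturating-boost auction with $d=k$ on $\{S\setminus C:S\in\mathcal F\}$. Each projected slate takes the quality of its best extension in $\mathcal F$, and that extension is shown.
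2. Show one of the selected slates uniformly at random, free of charge. If none was selected, show any fixed slate.

The mixture is truthful. Use one prime for the first rule and two for the second, and let $\gamma=(1+\ln k)/(150k)$. For $0\le v\le b$ and any slate $T$, certificate (3) and the definition of $C$ give

$$\gamma\,v(T\setminus C)+Q(T)\le\tfrac12\,v\cdot x'+\tfrac12\mathrm{Rev}'+Q(\mu'),\qquad\frac{k}{2n}\,v(T\cap C)\le\tfrac12\,v\cdot x''.$$

Let $\rho=\min\{\gamma,k/(2n)\}=\Theta(\sqrt{\log n/n})$. Since quality is nonnegative, the mixture satisfies

$$\rho\,\big(v(T)+Q(T)\big)\le v\cdot x+\mathrm{Rev}(b)+2Q(\mu).$$

The summation in Lemma 1 now gives

$$\rho\,\mathrm{Wel}(O)\le\mathrm{Wel}_c(x)+\sum_iP_i+2\,\mathrm{Wel}_q(x)\le2\,\mathrm{Wel}(x).$$

**Impossibility.** Let $h\ge3$ and $N=\lceil h/\ln h\rceil$. Take one page with zero quality whose slates are $N$ disjoint groups of $2h$ advertisers each.

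Put $\tau=\ln(hN)/h$. Independently for each group, draw $s\in\{h,\dots,2h\}$ with probability $\pi_s$ proportional to $e^{-\tau s}$. Let $s$ uniformly chosen members bid $1$, and let the others bid $0$.

Let $y_a(s)$ be the probability that group $a$ is shown when $s$ uniformly chosen members bid $1$ and the other groups are drawn as above. It is nondecreasing in $s$. By (1), the expected payment of group $a$ is at most

$$
\begin{aligned}
2h\sum_{s=h}^{2h}\pi_s\big(y_a(s)-y_a(s-1)\big)
&\le2h\Big(\sum_{s=h}^{2h-1}(\pi_s-\pi_{s+1})\,y_a(s)+\pi_{2h}\Big)\\
&\le2h\Big(\tau\Pr[a\text{ is shown}]+e^{-\tau h}\Big).
\end{aligned}
$$

Summing over groups shows that some bid profile has revenue at most $2\ln(hN)+2$.

At that profile, some group is shown with probability at most $1/N$. Give its members values equal to their bids. Give every other advertiser the value $p_i/x_i$, or zero if $x_i=0$. The bids are then admissible, the optimal welfare is at least $h$, and

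$$\mathrm{Wel}(x)\le2\ln(hN)+2+2h/N=O(\log h).$$

The ratio is therefore $O(\log h/h)$. Taking $h=\lfloor k/2\rfloor$ proves the first bound. For the second, take the largest $h$ with $2hN\le n$, which has $h=\Theta(\sqrt{n\log n})$. Values of $k$ or $n$ too small for this construction are absorbed into the constants. ∎
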